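# Limits of PAC-Bayes Certificates for Data-Driven Reachability with Christoffel Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devonport, Yang, El Ghaoui, and Arcak estimate a reachable set by a sublevel set of an empirical inverse Christoffel function, drawing samples until a PAC-Bayes bound with a Gaussian prior certifies the estimate. We determine how much of the worst-case sample size can be saved by changing the prior, the posterior, the concept class, and the pointwise derandomization step. The prior may depend on neither the data nor their distribution. Fix the accuracy $\epsilon\le1/3$, the confidence parameter $\delta<1/4$, and a domain $[-R,R]^n$ with $n\ge2$ and $R>1$.

For polynomial order $m\to\infty$, fixed regularization, and the recommended threshold, the best certificate needs $\Theta(m^{n+1})$ samples, whereas a Vapnik–Chervonenkis bound for the same set needs $O(m^n)$. For the squared exponential kernel with threshold $\eta\to0$ and noise variance a fixed fraction of $\eta$, it needs $\Theta(\log^{n+1}(1/\eta)/(\log\log(1/\eta))^n)$ samples. In both cases the Gaussian prior is optimal up to a constant factor.

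For fixed $m$, regularization $\sigma_0\to0$, and a slowly growing threshold, we find the exact leading term,
$$\left(\binom{n+m}{n}-2\right)\frac{\log(1/\sigma_0)}{\log(1/(1-\epsilon))}.$$
A periodic concept class attains it, and the lower bound follows from Fourier decoupling. In dimension one, $O(\log\log(1/\sigma_0))$ samples suffice in the same limit.

## 1. Introduction

When a dynamical system can be simulated but not analyzed, its reachable set has to be estimated from sampled trajectories. An estimate used in a safety argument needs a certificate that it misses little probability mass. Since simulations can be expensive, the number of samples needed for that certificate is a basic measure of a method.

Sublevel sets of empirical inverse Christoffel functions make flexible estimates, in both polynomial [2] and kernelized [3] form. Devonport, Yang, El Ghaoui, and Arcak [1] certify them in two ways. One uses the Vapnik–Chervonenkis (VC) dimension. The other identifies the inverse Christoffel function with the posterior variance of a Gaussian process and applies the PAC-Bayes theorem [4]. The resulting bound serves as a stopping rule, and its main term is a log-determinant. In their polynomial experiments this rule uses fewer samples than the VC bound. They suggest that better derandomization and better priors could reduce the count further. Later work obtained guarantees by conformal calibration instead [5].

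This paper determines how far the PAC-Bayes approach itself can go, in the worst case over distributions and with a prior fixed in advance.

The closest earlier limitation is due to Livni and Moran [6]; see also [7]. They show that PAC-Bayes cannot certify the learning of thresholds with a sample size independent of the domain. Their result allows distribution-dependent priors, which ours does not. Its sample lower bound is of iterated-logarithm order, and it concerns labeled classification. Other work studies the best form of the PAC-Bayes inequality [8] and necessary conditions on the prior [9]. Sharp rates for the log-determinant, also called the information gain, are studied in [11]. Those rates measure the cost of the Gaussian prior and leave open whether a different prior is cheaper.

Two ideas in our proofs have known sources. The use of pairwise independence along random lines parallels the lower bound of Feldman and Xiao [10] for privately learning lines over a finite field. Our exact constant requires a local smoothing estimate of the kind proved by Chen, Guo, and Yang [12] for the curve families of Zahl [13], using the framework of [14]. We derive the form we need from the decoupling theorem of Bourgain, Demeter, and Guth [15], and claim no novelty for that estimate.

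The analysis has two consequences in dimension $n\ge2$. First, the worst-case log-determinant is necessary up to a constant, both for high polynomial orders on a cube larger than $[-1,1]^n$ and for the squared exponential kernel with small threshold and proportional noise. For polynomials, this makes PAC-Bayes worse than the VC bound by a factor of order $m$ at fixed dimension and accuracy. Second, as the regularization vanishes and the threshold grows slowly, the optimal sample size can be found with its exact constant. For the order-ten parameters of [1], the possible gain in that limit is at most a factor of about $3.37$.

### 1.1. List of Acronyms and Symbols

| symbol | definition |
|---|---|
| *Probability and learning theory* | |
| PAC, iid | probably approximately correct; independent and identically distributed |
| $\mathcal X$, $P_X$ | domain $[-R,R]^n$; law of the data |
| $x_i$, $x^{(j)}$ | $i$th sample; $j$th coordinate of a point $x$ |
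| $\epsilon,\delta,\bar\epsilon$ | accuracy, confidence, and $\bar\epsilon=\log\frac1{1-\epsilon}$ |
| $D_{KL}$, $D_{ber}$ | Kullback–Leibler divergence; its Bernoulli case |
| $P,Q,r_Q,\hat r_Q$ | prior, posterior, true and empirical stochastic risks |
| $N^*$ | optimal sample size of a certificate |
| *Christoffel functions* | |
| $d$, $z_m(x)$ | $\binom{n+m}{n}$; vector of monomials of degree at most $m$ |
| $\lVert p\rVert$ | Euclidean norm of the coefficients of a polynomial |
| $\kappa^{-1}$, $\sigma_0$, $\eta$ | inverse Christoffel function, regularization, threshold |
| $\hat S$, $\mathcal I$ | support estimate; information gain |

The letter $C$ denotes constants that may change from line to line.

## 2. Preliminaries

### 2.1. Probabilistic Reachability and Bayesian PAC Certificates

A random initial state and a random disturbance induce a random final state $X$, with law $P_X$ on $\mathcal X=[-R,R]^n$. From iid copies $x_1,x_2,\dots$ of $X$, one seeks a small set $A$ such that $P_X(A)\ge1-\epsilon$ with confidence $1-\delta$. Throughout,
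$$R>1,\qquad 0<\epsilon\le\tfrac13,\qquad 0<\delta<\tfrac14,\qquad 0<\sigma_0\le 1 .$$
In particular $\epsilon\le\bar\epsilon\le1.22\,\epsilon$.

A *scheme* consists of a probability space $(\mathcal W,P)$ and a jointly measurable loss $\ell:\mathcal W\times\mathcal X\to[0,1]$. For a posterior $Q$ on $\mathcal W$, put
$$r_Q=\mathbb E_{w\sim Q}\,\mathbb E\,\ell(w,X),\qquad \hat r_Q=\frac1N\sum_{i=1}^N\mathbb E_{w\sim Q}\,\ell(w,x_i).$$

**Definition 2.1.** Given a scheme, the data $x_1,\dots,x_N$ *certify* a Borel set $A\subseteq\mathcal X$ if there are a posterior $Q$ and a number $c\in(0,1]$ such that
$$\mathbb E_{w\sim Q}\,\ell(w,x)\ge c\quad\text{for all }x\in\mathcal X\setminus A,\tag{2.1}$$
$$\hat r_Q\le c\epsilon,\qquad D_{KL}(Q\|P)+\log\tfrac1\delta\le N\,D_{ber}(\hat r_Q\|c\epsilon).\tag{2.2}$$

With $\log\frac{N+1}{\delta}$ in place of $\log\frac1\delta$, condition (2.2) says that the PAC-Bayes theorem [4] yields $r_Q\le c\epsilon$. Condition (2.1) then gives $P_X(A)\ge1-\epsilon$. Omitting $\log(N+1)$ strengthens our lower bounds, and restoring it changes none of the asymptotic upper bounds below.

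Condition (2.1) is the derandomization step. It covers majority votes, losses involving several posterior draws, and margin arguments of the form $\mathbf 1\{x\notin A\}\le\mathbb E_Q\ell(w,x)+\zeta$, for which $c=1-\zeta$. Both $Q$ and $c$ may depend arbitrarily on the data.

**Problem 1.** Given an estimator $\hat S$, find the least integer $N^*$ for which some scheme has the following property. For every $P_X$ on $\mathcal X$, with (outer) probability at least $1/2$, there is an $N\le N^*$ such that $x_1,\dots,x_N$ certify $\hat S(x_1,\dots,x_N)$.

The scheme may depend on all parameters of the problem, but not on $P_X$ or the data. The formulation covers both fixed sample sizes and sequential stopping rules.

### 2.2. Christoffel Functions

We study the fixed-threshold estimators of [1],
$$\hat S=\{x\in\mathcal X:\kappa^{-1}(x)\le\eta\}.$$
In the polynomial case,
$$\kappa^{-1}(x)=z_m(x)^\top\hat M^{-1}z_m(x),\qquad \hat M=\sigma_0^2I+\frac1N\sum_{i=1}^Nz_m(x_i)z_m(x_i)^\top .$$
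Taking a trace gives $\frac1N\sum_i\kappa^{-1}(x_i)\le d$. By the Cauchy–Schwarz inequality, every polynomial $g$ of degree at most $m$ satisfies
$$g(x)^2\le\eta\Big(\sigma_0^2\|g\|^2+\max_ig(x_i)^2\Big)\quad\text{for }x\in\hat S.\tag{2.3}$$
We put $\mathcal I=\frac12\log\det(\hat M/\sigma_0^2)$. Hadamard's inequality gives
$$\mathcal I\le\tfrac d2\log(1+R^{2m}/\sigma_0^2).\tag{2.4}$$

In the kernel case we take $k(x,y)=e^{-\gamma|x-y|^2}$ and
$$\kappa^{-1}(x)=k(x,x)-k_D(x)^\top(\sigma_0^2I+K)^{-1}k_D(x),\qquad \mathcal I=\tfrac12\log\det(I+K/\sigma_0^2),$$
where $K_{ij}=k(x_i,x_j)$ and $k_D(x)_i=k(x_i,x)$. We have $k(x,y)=\Phi(x)^\top\Phi(y)$ for the features
$$\Phi_\alpha(x)=\big((2\gamma)^{|\alpha|}/\alpha!\big)^{1/2}x^\alpha e^{-\gamma|x|^2}.$$
The matrix inversion lemma gives $\kappa^{-1}=\Phi^\top(I+\sigma_0^{-2}\sum_i\Phi(x_i)\Phi(x_i)^\top)^{-1}\Phi$. Hence every $g=w^\top\Phi$ satisfies
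$$g(x)^2\le\eta\Big(|w|^2+N\sigma_0^{-2}\max_ig(x_i)^2\Big)\quad\text{for }x\in\hat S.\tag{2.5}$$

The *Gaussian scheme* of [1] uses the loss $\mathbf 1\{g(x)^2>\eta\}$ for a random function $g$. In the polynomial case $g=w^\top z_m$, with prior $\mathcal N(0,\sigma_0^{-2}I)$ and posterior $\mathcal N(0,\hat M^{-1})$ for $w$. In the kernel case the prior is the centered Gaussian process with covariance $k$. The posterior conditions it on zero observations at the $x_i$, with noise variance $\sigma_0^2$.

In both cases $g(x)\sim\mathcal N(0,\kappa^{-1}(x))$ under $Q$. Thus (2.1) holds for $\hat S$ with
$$c_0=\mathbb P(Z^2>1)\approx0.3173,\qquad Z\sim\mathcal N(0,1).$$
The formula for the divergence between Gaussians gives $D_{KL}(Q\|P)\le\mathcal I$; see [1, Section 3.4].

## 3. Sample Complexity of Bayesian PAC Certificates

We solve Problem 1 in three regimes. The lemmas of this section are proved in Appendix B.

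### 3.1. Bayesian PAC Limits: Polynomials of High Order

**Theorem 3.1.** Let $n\ge2$. There are constants $m_0$ and $C$, depending only on $n$ and $R$, with the following property. If $m\ge m_0$ and $2d/\epsilon\le\eta\le R^{m/20}$, then the polynomial estimator satisfies
$$\frac1C\ \le\ \frac{\epsilon N^*}{m^n\big(m+\log\frac1{\sigma_0}\big)+\log\frac1\delta}\ \le\ C .$$
The Gaussian scheme attains the upper bound.

The threshold $\eta=\binom{n+2m}{n}/\epsilon$ recommended in [1] lies in this range for fixed $\epsilon$ and large $m$.

The proof has three ingredients. The first restates the guarantee of [1] as a sample bound.

**Lemma 3.2.** Suppose that $\eta\ge2d/\epsilon$ in the polynomial case, or that $\sigma_0^2\le\eta$ in the kernel case. Under the Gaussian scheme, every data set with $N\ge71(\mathcal I+\log\frac1\delta)/\epsilon$ certifies $\hat S$.

Next, we reduce a statement about all schemes to a statement about one bounded function at a time. Consider pairs $(P_u,T_u)$ of probability measures on $\mathcal X$, indexed by a random parameter $u$. The data will come from $P_u$, while $T_u$ will lie just outside the estimate. Write $P_uf=\int f\,dP_u$. We say that the family has *hardness* $H$ if
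$$\mathbb E_u\exp\big(H\,(T_uf-P_uf)_+\big)\le2\quad\text{for every Borel }f:\mathcal X\to[0,1].\tag{3.1}$$

**Lemma 3.3.** Given a family of hardness $H$ and any scheme, there is a $u$ for which the following holds with probability at least $1-2\delta$ when $P_X=P_u$. For every $N$, and every set $A$ with $T_u(A)\le1/4$ that is certified by $x_1,\dots,x_N$,
$$N\ge(1-T_u(A))\,H/\bar\epsilon .$$

Finally, we construct a hard family whose two measures can be separated by polynomials. It consists of many short segments with independent offsets and slopes.

**Lemma 3.4.** Let $n\ge2$ and let $\mathcal B\subseteq\mathcal X$ be a closed, axis-parallel cube. There is a constant $C_0>1$ with the following property. For every integer $\nu\ge1$ and every $0<\rho\le C_0^{-\nu}$, there is a family supported in $\mathcal B$ with hardness $\frac1{16}\nu^n\log\frac1\rho$. Moreover, for every $u$ and $y\in\operatorname{supp}T_u$, some polynomial $p$ of degree at most $2n\nu$ satisfies
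$$\|p\|\le\rho^{-1/8},\qquad |p|\le\rho^{15/8}\ \text{ on }\operatorname{supp}P_u,\qquad p(y)\ge\tfrac12\rho^{3/2}.$$

*Proof (of Theorem 3.1).* The upper bound follows from Lemma 3.2 and (2.4). Condition (2.2) alone implies $N^*\ge\log(1/\delta)/\bar\epsilon$.

For the main lower bound, let $R_1=R^{16/17}$ and $\mathcal B=[R_1,R]^n$. Put
$$m'=\lfloor m/2\rfloor,\qquad \rho=(\sigma_0R_1^{-m'})^{1/2},\qquad \nu=\lfloor c_1m\rfloor,$$
where $0<c_1\le1/(4n)$ and $C_0^{c_1}\le R_1^{1/6}$. For large $m$ we have $\nu\ge1$ and $\rho\le R_1^{-m/6}\le C_0^{-\nu}$, so Lemma 3.4 applies.

Given $y\in\operatorname{supp}T_u$, take $p$ from that lemma and set $g=(x^{(1)}/R_1)^{m'}p$. This polynomial has degree at most $m$, and $\sigma_0\|g\|=\rho^2\|p\|\le\rho^{15/8}$. On $\mathcal B$,
$$1\le(x^{(1)}/R_1)^{m'}\le R_1^{m'/16}\le\rho^{-1/8}.$$
Therefore $|g(x_i)|\le\rho^{7/4}$ for data drawn from $P_u$, while $g(y)\ge\rho^{3/2}/2$. If $y$ belonged to $\hat S$, then (2.3) would give
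$$\eta\ge\rho^{-1/2}/8\ge R^{4m/51}/8 .$$
This contradicts $\eta\le R^{m/20}$ for large $m$. Thus $T_u(\hat S)=0$ for every $N$. Since $1-2\delta>1/2$, Lemma 3.3 yields
$$N^*\ge\frac{\nu^n}{32\,\bar\epsilon}\Big(m'\log R_1+\log\frac1{\sigma_0}\Big).\qquad\square$$

**Remark 3.5.** When $\eta\ge2d/\epsilon$, the set $\hat S$ misses at most a fraction $\epsilon/2$ of the samples. It belongs to a class of VC dimension at most $\binom{n+2m}{n}$ [1, Section 3.1]. The relative VC inequality [18, Theorem A3.1] therefore guarantees $P_X(\hat S)\ge1-\epsilon$, with confidence $1-\delta$, after
$$O\Big(\tfrac1\epsilon\Big(\tbinom{n+2m}{n}\log\tfrac1\epsilon+\log\tfrac1\delta\Big)\Big)$$
samples. For fixed $n,R,\epsilon,\delta,\sigma_0$, this is $O(m^n)$, against $\Theta(m^{n+1})$ for the best PAC-Bayes certificate of the same set.

### 3.2. Bayesian PAC Limits: the Kernel Case

The same family of segments shows that the Gaussian process prior is optimal for the squared exponential kernel at small thresholds.

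**Theorem 3.6.** Fix $n\ge2$, $\gamma>0$, $\tau\ge1$, $\epsilon$, and $\delta$. Let $\sigma_0^2=\eta/\tau$ and $L=\log(1/\eta)$. As $\eta\to0$, the kernel estimator satisfies
$$N^*=\Theta\left(\frac{L^{n+1}}{\epsilon\,(\log L)^n}\right).$$
The Gaussian scheme attains the upper bound.

*Proof.* For the lower bound, apply Lemma 3.4 with $\mathcal B=\mathcal X$, $\rho=\eta^{1/4}$, and $\nu=\lfloor L/(32n\log L)\rfloor$. Its hypotheses hold for small $\eta$.

Given $y\in\operatorname{supp}T_u$ and the corresponding $p$, write $g=e^{-\gamma|x|^2}p=w^\top\Phi$. Since $\alpha!\le(2n\nu)^{2n\nu}$ for $|\alpha|\le2n\nu$, we have
$$|w|\le(C\nu)^{n\nu}\|p\|\le e^{L/32}\rho^{-1/8}=\rho^{-1/4}.$$
For $N\le\rho^{-1/4}$, the right side of (2.5) is at most $(1+\tau)\rho^{7/2}$. On the other hand, $g(y)^2\ge e^{-2\gamma nR^2}\rho^3/4$. Hence $y\notin\hat S$ for small $\eta$. Lemma 3.3 gives
$$N^*\ge\min\big\{\eta^{-1/16},\ \nu^nL/(64\bar\epsilon)\big\},$$
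and the second term is eventually the smaller.

For the upper bound we use the standard truncation of the feature expansion. Let $N\le1/\eta$ and $s=\lceil3L/\log L\rceil$. Write $K=K_1+K_2$, where $K_1$ collects the features with $|\alpha|<s$. Then $\operatorname{rank}K_1\le s^n$ and $\operatorname{tr}K_2\le N(2\gamma nR^2)^s/s!$. Consequently
$$2\mathcal I\le s^n\log(1+\tau e^{2L})+\tau e^{2L}\frac{(2\gamma nR^2)^s}{s!}=O(s^nL),$$
because $\log s!=(3+o(1))L$. Lemma 3.2 finishes the proof. $\square$

### 3.3. Bayesian PAC Limits: the Exact Constant

We return to polynomials, now with a fixed order and vanishing regularization.

**Theorem 3.7.** Fix $n\ge2$, $m\ge1$, $\epsilon$, and $\delta$. Let $\sigma_0\to0$ and $\eta\to\infty$, with $\log\eta=o(\log\frac1{\sigma_0})$. Then
$$N^*=\big(d-2+o(1)\big)\,\frac{\log(1/\sigma_0)}{\bar\epsilon}.$$
The lower bound also holds for every fixed $\eta>0$.

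The Gaussian scheme pays up to $\log(1/\sigma_0)$ for each of the $d$ coefficients. One payment can be avoided by mixing over the scale of the prior. A second can be avoided by using a periodic stack of level sets, so that the constant coefficient matters only modulo the period.

To make this precise, write $z_m=(1,z')$ and put
$$T=\sqrt\eta,\qquad \Lambda=1+dR^{2m},\qquad G=\lfloor\log_2(\Lambda/\sigma_0^2)\rfloor .$$
The *periodic scheme* has parameters $(\omega,w')\in(\mathbb R/T\mathbb Z)\times\mathbb R^{d-1}$ and loss
$$\ell\big((\omega,w'),x\big)=\mathbf 1\big\{\operatorname{dist}\big(\omega+w'^\top z'(x),\,T\mathbb Z\big)>\eta^{1/4}\big\}.$$
Under its prior, $\omega$ is uniform. Independently, $w'$ follows the uniform mixture of $\mathcal N(0,2^{-j}\sigma_0^{-2}I)$ over $0\le j\le G$.

**Lemma 3.8.** Let $\eta>256$. For every data set, the periodic scheme has a posterior that satisfies (2.1) for $\hat S$ with $c=1-4\eta^{-1/4}$, and for which
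$$\hat r_Q\le\frac d{\sqrt\eta},\qquad D_{KL}(Q\|P)\le\frac{d-2}2\log\frac{\Lambda}{\sigma_0^2}+\log\big(\sqrt2\,(G+1)(1+\sqrt\eta)\big).$$

A further saving would require a single concept that closely follows a much larger family of hypersurfaces, as a Kakeya-type set might. The next lemma rules this out.

**Lemma 3.9.** Fix $n\ge2$, $m\ge1$, and $\theta\in(0,1)$. For all large $\lambda$ there are a family of hardness $(d-2-\theta)\log\lambda$ and polynomials $p_u$ of degree $m$ with the following properties.

1. $\|p_u\|\le C$.
2. $P_u$ has a density. Its support has volume at most $C\lambda^{-2}$, and $|p_u|\le C\lambda^{-2}$ there.
3. $T_u$ has a density bounded by $C\lambda$, and $T_u(|p_u|\le a)\le C\lambda a$ for all $a>0$.

Here $C$ does not depend on $u$ or $\lambda$.

*Proof (of Theorem 3.7).* In Lemma 3.8 we have $c\to1$ and $\hat r_Q\to0$, uniformly over the data. Hence $D_{ber}(\hat r_Q\|c\epsilon)\to\bar\epsilon$. The divergence is at most $(d-2+o(1))\log(1/\sigma_0)$, which proves the upper bound.

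For the lower bound, apply Lemma 3.9 with $\lambda=\sigma_0^{-(1-\theta)}$. By (2.3), any number of samples from $P_u$ gives
$$\hat S\subseteq\big\{|p_u|\le C\sqrt\eta\,(\sigma_0+\lambda^{-2})\big\}.$$
Thus $T_u(\hat S)\le C\sqrt\eta\,(\sigma_0^\theta+\sigma_0^{1-\theta})\to0$. Lemma 3.3 yields
$$N^*\ge(1-o(1))(d-2-\theta)(1-\theta)\log(1/\sigma_0)/\bar\epsilon ,$$
and $\theta$ is arbitrary. $\square$

The same obstruction applies to any estimate of small volume, whether or not it comes from a Christoffel function.

**Corollary 3.10.** Fix $n\ge2$, $m\ge1$, $\epsilon$, and $\delta$, and let $v\to0$. For every scheme, one of the distributions of Lemma 3.9 has a support of volume $o(v)$ and the following property. With probability at least $1-2\delta$, no set of volume at most $v$ is certified by fewer than
$$(d-2-o(1))\log(1/v)/\bar\epsilon$$
samples.

*Proof.* Take $\lambda=1/(v\log\frac1v)$. The support has volume $O(\lambda^{-2})=o(v)$, and every set $A$ of volume at most $v$ has $T_u(A)\le C/\log\frac1v$. Apply Lemma 3.3 and let $\theta\to0$ sufficiently slowly. $\square$

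## 4. Examples

### 4.1. The Hard Distributions as Reachable Sets

Each $P_u$ above is the image of the uniform distribution on a box under a map $\Psi_u$. This map is piecewise affine in Lemma 3.4 and a smooth embedding in Lemma 3.9. Consider the system $\dot x=\Psi_u(\xi)$, $x(0)=0$, with a constant disturbance $\xi$ drawn uniformly from the box. Its state at time one has law $P_u$, so the lower bounds apply to reachability problems.

Lemma 3.3 allows the scheme to be designed for the family, since only the index $u$ is withheld. In Theorem 3.1, all supports in the family lie within Hausdorff distance $2R_1^{-m/6}$ of each other. The lower bound therefore holds even when the reachable set is known in advance to that accuracy.

### 4.2. Planar Estimates of Orders Four and Ten

In the limit of Theorem 3.7, the Gaussian scheme has $\hat r_Q\le d/\eta\to0$. By (2.4), it certifies every data set after
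$$(d+o(1))\,\frac{\log(1/\sigma_0)}{\log\frac1{1-c_0\epsilon}}$$
samples. The table compares the leading coefficients, in samples per tenfold decrease of $\sigma_0$. It uses $n=2$, $\epsilon=0.1$, and the orders chosen in [1].

| order | $d$ | Gaussian scheme | optimal scheme | ratio |
|---|---|---|---|---|
| $m=4$ (quadrotor) | 15 | 1071 | 284 | 3.77 |
| $m=10$ (Duffing, traffic) | 66 | 4713 | 1399 | 3.37 |

These are worst-case asymptotic values, not predictions for those three systems. Of each ratio, a factor $3.27$ comes from raising $c$ from $c_0$ to $1$. Reducing the divergence contributes only the factor $d/(d-2)$.

### 4.3. A Single State

Specifying a set to precision $\sigma_0$ takes order $\log(1/\sigma_0)$ bits even on a line. A certificate need not specify the set, however, and the assumption $n\ge2$ in Theorem 3.7 is essential. The following construction adapts the idea of a Bloom filter [19].

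**Proposition 4.1.** Let $n=1$, fix $m$, $\epsilon$, and $\delta$, and let $\eta\ge8d/\epsilon$. Then $N^*=O(\log\log\frac1{\sigma_0})$ as $\sigma_0\to0$.

*Proof.* Call a sample *inner* if $\kappa^{-1}(x_i)\le\eta/2$. At most a fraction $2d/\eta\le\epsilon/4$ of the samples are not inner.

The set $\hat S$ has at most $m$ components. Let $I$ be one that contains an inner sample. At any endpoint of $I$ interior to $\mathcal X$, we have $\kappa^{-1}=\eta$. The derivative of $\kappa^{-1}$ is $O(\sigma_0^{-2})$ on $\mathcal X$, so $|I|\ge\sigma_0^2/C$.

By Markov's polynomial inequality, the derivative is also at most $4m^2\eta/|I|$ in absolute value on $I$. Every inner sample of $I$ is therefore at distance at least $|I|/(8m^2)$ from such endpoints. Take the generation of closed dyadic subintervals of $\mathcal X$ whose length lies in $(|I|/(16m^2),|I|/(8m^2)]$. Those containing an inner sample of $I$ lie in $I$, so there are at most $16m^2$ of them. Altogether, the inner samples are covered by at most $16m^3$ dyadic intervals inside $\hat S$. Their generations are at most some $G'=O(\log\frac1{\sigma_0})$ that does not depend on the data.

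Let the prior select each dyadic interval of generations $1,\dots,G'$ independently with probability $1/(4G')$. A point has loss one if it lies in no selected interval, and zero otherwise. Let $Q$ be the prior conditioned on selecting the covering intervals. Then $D_{KL}(Q\|P)\le16m^3\log(4G')$ and $\hat r_Q\le\epsilon/4$. A point outside $\hat S$ lies in at most $2G'$ intervals, none of them forced, so (2.1) holds with $c=1/2$. Thus (2.2) holds for some $N=O(\log G')$. $\square$

## 5. Conclusion

In the regimes studied here, and in dimension at least two, the Gaussian construction of [1] is within a constant factor of the best PAC-Bayes certificate in the worst case. When the regularization vanishes and the threshold grows slowly, the optimal leading constant is $(d-2)/\bar\epsilon$. At high polynomial order, no prior fixed in advance makes PAC-Bayes competitive with the VC bound in fixed dimension.

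These results concern certificates in the sense of Definition 2.1. They do not restrict priors learned from part of the data, nor hold-out or conformal guarantees. Larger worst-case savings for these estimators must come from arguments outside that definition.

## Appendix A. Background on Decoupling and Averages over Curves

Notation in this appendix is local; in particular, $k$ and $K$ are integers. The *spectrum* of a function is the support of its Fourier transform, with $e^{i\xi y}$ having frequency $\xi$.

**Theorem A.1** (Bourgain, Demeter, and Guth [15]). Let $j\ge1$, $q\ge j(j+1)$, and $\theta>0$. Partition $[0,1]$ into $K$ equal intervals $J$, where $K$ is a power of two. Suppose that each $F_J\in L^q(\mathbb R^j)$ has spectrum within distance $K^{-j}$ of $\{(s,s^2,\dots,s^j):s\in J\}$. Then
$$\Big\|\sum_JF_J\Big\|_q\le C_{j,q,\theta}\,K^{\frac12-\frac{j(j+1)}{2q}+\frac\theta q}\Big(\sum_J\|F_J\|_q^2\Big)^{1/2}.$$

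For $q=j(j+1)$, see [16, Theorem 1.2 and Lemma 3.6]. Larger $q$ follow by the usual interpolation with $L^\infty$; see [17]. By Hölder's inequality, the theorem implies
$$\Big\|\frac1K\sum_JF_J\Big\|_q^q\le CK^{\theta-j(j+1)/2}\,\frac1K\sum_J\|F_J\|_q^q.\tag{A.1}$$

Let $k\ge2$, and let $U_r\subset\mathbb R^k$ be the open ball of radius $r$ about zero. Consider a smooth function $h:U_2\times[0,1]\to\mathbb R$ whose derivatives up to order $k+1$ are bounded by $\Lambda$. Assume that the maps $V_t(u)=(\partial_t^ih(u,t)/i!)_{i=0}^{k-1}$ satisfy
$$|V_t(u)-V_t(u')|\ge|u-u'|/\Lambda\quad\text{for all }t,u,u'.\tag{A.2}$$

**Proposition A.2.** For every $\theta\in(0,1/3)$ there are $q$ and $C$, depending only on $k,\Lambda,\theta$, with the following property. Let $f$ be Borel with $|f|\le1$. Let $\psi$ be supported in $[0,1]$, with $\int\psi=0$ and $\|\psi\|_1\le2$. Then, for $\lambda\ge1$,
$$\int_{U_1}\bigg|\int_0^1\!\!\int f\big(t,h(u,t)+s/\lambda\big)\psi(s)\,ds\,dt\bigg|^qdu\le C\lambda^{-(k-1)+3\theta}.$$

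*Proof.* Put $b=k+1+\lceil k^2/\theta\rceil$ and $q=bk$. For a large frequency $\mu$, let $K$ be the power of two in $[\mu^{\theta/(kq)},2\mu^{\theta/(kq)})$. Then
$$K^{bk^2}=K^{kq}\le C\mu^\theta,\qquad K^{-(b-k-1)q}\le\mu^{-k}.\tag{A.3}$$

First consider a Borel function $g$ with $|g|\le1$, such that each $g(t,\cdot)$ is continuous with spectrum in $[\mu,\mu(1+K^{-k})]$. By Bernstein's inequality, $g(t,\cdot)$ is $2\mu$-Lipschitz. For an interval $I\subseteq[0,1]$, put
$$A_I(u)=\frac1{|I|}\int_Ig(t,h(u,t))\,dt .$$

*Step 1: one subdivision.* Let $I=[t_0,t_0+\rho]$, $1\le j\le k-1$, and $1\le r\le3/2$. Suppose that $\rho\le K^{-b}$ and $\mu\rho^j\ge K^b$. We claim that, with $J$ ranging over the $K$ equal parts of $I$,
$$\int_{U_r}|A_I|^q\le CK^{\theta-j(j+1)/2}\max_J\int_{U_{r+1/K}}|A_J|^q+C\mu^{-k}.\tag{A.4}$$

Use the coordinates $v=V_{t_0}(u)$. By (A.2), this is a bi-Lipschitz diffeomorphism onto its image. Taylor's formula gives
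$$h(u,t)=\sum_{i<k}v_i(t-t_0)^i+E(u,t),\qquad |E(u,t)-E(u',t)|\le C\rho^k|v-v'|\quad(t\in I).$$
Fix $v_0$ and $v_{j+1},\dots,v_{k-1}$. Rescale the remaining coordinates by $\zeta_i=\mu\rho^iv_i$ for $1\le i\le j$, and tile the $\zeta$-space by cubes of side $K^k$.

Let $B$ be a cube that meets the slice of $V_{t_0}(U_r)$. Its concentric dilate $KB$ has diameter at most $CK^{k+1}/(\mu\rho^j)\le CK^{-4}$ in the coordinates $v$. It therefore lies in the slice of $V_{t_0}(U_{r+1/K})$ when $\mu$ is large. Let $\zeta^*$ be its center, with preimage $u^*$. For all $\zeta\in\mathbb R^j$, define
$$F_J(\zeta)=\frac1{|J|}\int_Jg\Big(t,\ h(u^*,t)+\frac1\mu\sum_{i=1}^j(\zeta_i-\zeta_i^*)s^i\Big)dt,\qquad s=\frac{t-t_0}\rho .$$
Then $|F_J|\le1$ everywhere, and on $KB$,
$$|A_J-F_J|\le C\mu\rho^k\frac{K^{k+1}}{\mu\rho^j}\le CK^{k+1-b}.$$
By (A.3), the $q$th power of this error is at most $C\mu^{-k}$.

Fix a Schwartz function $\varphi$ with spectrum in the unit ball and $|\varphi|\ge1$ on $[-\frac12,\frac12]^j$. Put $\varphi_B(\zeta)=\varphi((\zeta-\zeta^*)/K^k)$. The spectrum of $F_J$ lies in
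$$\{\xi\,(s,\dots,s^j):1\le\xi\le1+K^{-k},\ t_0+\rho s\in J\}.$$
Hence the spectrum of $F_J\varphi_B$ lies within $(\sqrt j+1)K^{-k}\le K^{-j}$ of the corresponding arc.

Apply (A.1) to the functions $F_J\varphi_B$. Rapid decay gives $\int_{(KB)^c}|\varphi_B|^q\le C\mu^{-k}|B|$, because $K$ is comparable to a fixed power of $\mu$. Since $A_I=\frac1K\sum_JA_J$, we obtain
$$\int_B|A_I|^q\le CK^{\theta-j(j+1)/2}\frac1K\sum_J\int_{KB}|A_J|^q|\varphi_B|^q+C\mu^{-k}|B| .$$
Sum over $B$, using $\sum_B|\varphi_B|^q\le C$. Integrating over the fixed coordinates and returning to $u$ proves (A.4).

*Step 2: iteration.* Let $L=\log\mu/\log K$, so that $L\le kq/\theta$. By Jensen's inequality, it suffices to bound $A_I$ for intervals of length $K^{-b}$. For each integer $l$ with $b\le l\le L-b$, apply (A.4) to intervals of length $K^{-l}$. Use the largest $j=j_l\le k-1$ with $jl\le L-b$. After the last step use $|A_J|\le1$.

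The number of steps is bounded independently of $\mu$, so the radii stay below $3/2$ and the constants stay bounded. The total gain in the exponent of $K$ is
$$\sum_l\frac{j_l(j_l+1)}2=\sum_{i=1}^{k-1}i\cdot\#\{l\ge b:il\le L-b\}\ge\sum_{i=1}^{k-1}(L-b-ib)\ge(k-1)L-bk^2 .$$
The total loss is at most $\theta L$. By (A.3),
$$\int_{U_1}|A_{[0,1]}|^q\le C\mu^{-(k-1)+2\theta}.$$

*Step 3: summing over frequencies.* Suppose instead that $g(t,\cdot)$ has spectrum in $\mu/2\le|\xi|\le2\mu$. A smooth partition of unity made of translates of one bump splits $g$ into $O(K^k)$ uniformly bounded pieces. Up to constants and complex conjugation, each piece is of the type just treated, at a frequency comparable to $\mu$. The triangle inequality and (A.3) give
$$\|A_{[0,1]}\|_{L^q(U_1)}\le C\mu^{-a},\qquad a=\frac{k-1-3\theta}q\in(0,1).\tag{A.5}$$
This bound is trivial for bounded $\mu$, so it holds for all $\mu>0$.

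Finally, take a Littlewood–Paley decomposition $\psi=\sum_{l\in\mathbb Z}\psi_l$, where $\psi_l$ has spectrum in $2^{l-1}\le|\xi|\le2^{l+1}$. The series converges in $L^1$ because $\int\psi=0$. The hypotheses on $\psi$ give $\|\psi_l\|_1\le C\min(1,2^l)$. Apply (A.5) to each function $\int f(t,y+s/\lambda)\psi_l(s)\,ds$, with $\mu=2^l\lambda$. The $L^q$ norm in the proposition is then at most
$$C\sum_l\min(1,2^l)(2^l\lambda)^{-a}\le C\lambda^{-a}.\qquad\square$$

## Appendix B. Proofs of the Lemmas in Section 3

*Proof of Lemma 3.2.* Gauss's inequality $\mathbb P(Z^2>t)\le4/(9t)$ gives
$$\hat r_Q\le\frac4{9N\eta}\sum_i\kappa^{-1}(x_i).$$
In the polynomial case the sum is at most $Nd$. In the kernel case it equals $\sigma_0^2\sum_j\lambda_j/(\lambda_j+\sigma_0^2)\le2\sigma_0^2\mathcal I$, where the $\lambda_j$ are the eigenvalues of $K$. In both cases the hypotheses give $\hat r_Q\le2\epsilon/9$.

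Since $D_{ber}(a\|b)\ge(b-a)^2/(2b)$ for $a\le b$, we have $D_{ber}(\hat r_Q\|c_0\epsilon)\ge\epsilon/71$. Together with $D_{KL}(Q\|P)\le\mathcal I$, this proves (2.2). $\square$

*Proof of Lemma 3.3.* Write $\ell_w=\ell(w,\cdot)$ and $a=1-1/e$, and define
$$M_N=\int\exp\Big(H(T_u\ell_w-P_u\ell_w)_++\sum_{i=1}^N\big(aP_u\ell_w-\ell_w(x_i)\big)\Big)dP(w).$$
By (3.1) and Fubini's theorem, we can fix $u$ with $M_0\le2$. Since $e^{-y}\le1-ay$ on $[0,1]$, the sequence $M_N$ is a nonnegative supermartingale when $P_X=P_u$. By Ville's inequality, with probability at least $1-2\delta$ we have $M_N\le1/\delta$ for all $N$.

On this event, suppose that $Q$ and $c$ certify $A$, and put $c'=c(1-T_u(A))$. By (2.1), $\mathbb E_QT_u\ell_w\ge c'$. The variational inequality $\mathbb E_QF\le D_{KL}(Q\|P)+\log\mathbb E_Pe^F$ and Jensen's inequality give
$$H(c'-r_Q)_++aNr_Q\le D_{KL}(Q\|P)+\log\tfrac1\delta+N\hat r_Q.\tag{B.1}$$
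The left side is at least $c'\min(H,aN)$.

For the right side, convexity of $D_{ber}$ in its first argument gives
$$D_{ber}(\hat r_Q\|c\epsilon)\le\Big(1-\frac{\hat r_Q}{c\epsilon}\Big)\log\frac1{1-c\epsilon}\le c\bar\epsilon-\hat r_Q,$$
where we used $c\epsilon\le\log\frac1{1-c\epsilon}\le c\bar\epsilon$. By (2.2), the right side of (B.1) is at most $Nc\bar\epsilon$. Hence
$$(1-T_u(A))\min(H,aN)\le N\bar\epsilon .$$
Since $T_u(A)\le1/4$ and $\bar\epsilon\le\log\frac32<\frac34a$, the minimum cannot be $aN$. This proves the lemma. $\square$

*Proof of Lemma 3.4.* Divide $\mathcal B$ into $r=\nu^n$ equal cubes, with lower corners $a_1,\dots,a_r$. Let the pairs $(u_i,u_i')$ be independent and uniform on $[0,1]^2$. The $i$th segment is
$$t\mapsto a_i+\rho\big(te_1+(u_i+u_i't)e_2\big),\qquad0\le t\le1 .$$
Let $P_u$ be the law obtained by choosing $i$ and $t$ uniformly. Let $T_u$ be its translate by $\rho^{3/2}e_2$. Both are supported in $\mathcal B$ if $C_0$ is large.

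*Separation.* Let $L_i$ be the tensor-product Lagrange polynomial of the grid, with $L_i(a_j)=\mathbf 1\{i=j\}$. If $\mathcal B$ has side $s$, the denominator of each univariate factor has absolute value
$$(s/\nu)^{\nu-1}\,l!\,(\nu-1-l)!\ge(s/2e)^{\nu-1}$$
for some $0\le l<\nu$. Hence the sum of the absolute coefficients of $L_i$, and its Lipschitz constant on $\mathcal X$, are at most $C^\nu$. Put
$$p_i(x)=L_i(x)^2\big((x-a_i)^{(2)}-u_i'(x-a_i)^{(1)}-\rho u_i\big).$$
Its degree is at most $2n\nu$, and $\|p_i\|\le C^\nu$.

On segment $i$ the affine factor vanishes. On every other segment $|L_i|\le C^\nu\rho$, so $|p_i|\le C^\nu\rho^2$. On the translate of segment $i$ the affine factor equals $\rho^{3/2}$, and $L_i\ge1-C^\nu\rho$. For large $C_0$, these estimates give the three required inequalities.

*Hardness.* Fix $f$ and put $F_i(t,y)=f(a_i+\rho(te_1+ye_2))$, extending $f$ by zero. Then $T_uf-P_uf=\frac1r\sum_i\Delta_i$, where the $\Delta_i$ are independent and
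$$\Delta_i=\int_0^1D_t\,dt,\qquad D_t=F_i(t,u_i+u_i't+\sqrt\rho)-F_i(t,u_i+u_i't).$$

Let $t\ne t'$. Translating $(u_i,u_i')$ by $\mathbf e=\frac{\sqrt\rho}{t-t'}(-t',1)$ raises the line by $\sqrt\rho$ at $t$ and leaves it unchanged at $t'$. Therefore
$$D_tD_{t'}=\Psi((u_i,u_i')+\mathbf e)-\Psi(u_i,u_i'),\qquad \Psi=F_i(t,u_i+u_i't)\,D_{t'} .$$
Since $|\Psi|\le1$, the expectation of this difference is at most the area of the symmetric difference between the unit square and its translate. That area is at most $4\sqrt\rho/|t-t'|$. Using $\min(1,y)\le\sqrt y$, we obtain
$$\mathbb E\Delta_i^2\le2\rho^{1/4}\int_0^1\!\!\int_0^1|t-t'|^{-1/2}dt\,dt'\le6\rho^{1/4}.$$
Thus $\mathbb E|\Delta_i|\le3\rho^{1/8}$.

Put $h=\frac1{16}\log\frac1\rho$. Since $e^{hy}\le1+e^hy$ on $[0,1]$, independence gives
$$\mathbb E_u\exp\big(rh(T_uf-P_uf)_+\big)\le\prod_i\mathbb Ee^{h(\Delta_i)_+}\le(1+3\rho^{1/16})^{\nu^n}\le2$$
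for large $C_0$. $\square$

*Proof of Lemma 3.8.* Draw $(w_0,w')\sim\mathcal N(0,\hat M^{-1})$, and let $Q$ be the law of $(w_0\bmod T,\,w')$. We use the fact that a unimodal density with maximum $\beta$, wrapped modulo $T$, is bounded by $1/T+\beta$.

For $x\notin\hat S$, the variable $w_0+w'^\top z'(x)$ has variance greater than $T^2$. Its wrapped density is therefore at most $2/T$, and the loss is zero with probability at most $4\eta^{1/4}/T=4\eta^{-1/4}$. At a sample $x_i$, Chebyshev's inequality bounds the expected loss by $\kappa^{-1}(x_i)/\sqrt\eta$. This proves the claims about $c$ and $\hat r_Q$.

The covariance of $w'$ is a principal submatrix of $\hat M^{-1}$. Its inverse thus has eigenvalues $\sigma_0^2\le\lambda_1\le\dots\le\lambda_{d-1}\le\Lambda$. Choose $j\le G$ so that $s=2^j\sigma_0^2$ satisfies $s\le\lambda_1<2s$. Comparing with the $j$th component of the mixture, the divergence of the marginal of $w'$ is at most
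$$\log(G+1)+\frac12\sum_{i=1}^{d-1}\log\frac{\lambda_i}s\le\log\big(\sqrt2(G+1)\big)+\frac{d-2}2\log\frac\Lambda{\sigma_0^2}.$$

Given $w'$, the variable $w_0$ is Gaussian with variance $1/\hat M_{00}=1/(1+\sigma_0^2)\ge1/2$. Its wrapped density is at most $1/T+1$, so its divergence from the uniform law is at most $\log(1+T)$. The chain rule completes the proof. $\square$

*Proof of Lemma 3.9.* Write $x=(x',y)$ with $y=x^{(n)}$. Let $\alpha$ range over the $d-1$ monomials of degree at most $m$ other than $y^m$, and put
$$p_u(x)=y^m-x^{(1)}-\sum_\alpha u_\alpha x^\alpha .$$
The point $(1,\dots,1)$ is interior to $\mathcal X$ and is a zero of $p_0$. Near this point and $u=0$, we have $m/2\le\partial_yp_u\le2m$. There the zero set is a smooth graph $y=\phi(u,x')$.

For a small fixed $r>0$, let $|u|<2r$, $t\in[1,1+r]$, and $b\in\{0\}\times[-r,r]^{n-2}$. Define
$$\beta(t)=\big(t^m,t^{m(m+1)},\dots,t^{m(m+1)^{n-2}}\big),\qquad h_b(u,t)=\phi(u,\beta(t)+b).$$
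Choose $t$, $b$, and $s\in[0,1]$ independently and uniformly. Let $P_u$ and $T_u$ be the laws of
$$\big(\beta(t)+b,\ h_b(u,t)+s/\lambda^2\big)\quad\text{and}\quad\big(\beta(t)+b,\ h_b(u,t)+s/\lambda\big),$$
respectively. The index $u$ is uniform on $\{|u|<r\}$. The map $(t,b,s)\mapsto(\beta(t)+b,h_b(u,t)+s)$ is injective with Jacobian $mt^{m-1}$. Together with the bounds on $\partial_yp_u$, this gives properties 1–3.

We next verify (A.2) with $k=d-1$. At $u=0$ and $b=0$ we have $h_0(0,t)=t$. Implicit differentiation gives
$$\partial_{u_\alpha}h_0(0,t)=\frac{t^{e(\alpha)-m+1}}m,\qquad e(\alpha)=\alpha_n+m\sum_{i<n}\alpha_i(m+1)^{i-1}.$$
The exponents $e(\alpha)$ are distinct, because $\alpha_n<m$ and $\alpha_i\le m$. The Jacobian matrix of $V_1$ at zero has entries $\frac1m\binom{e(\alpha)-m+1}{i}$ for $0\le i<k$. Its determinant is a nonzero multiple of a Vandermonde determinant.

For small $r$, all the Jacobian matrices differ from this one by less than half its least singular value. Integrating along segments gives (A.2). After affine rescaling of $u$ and $t$, Proposition A.2 therefore applies to every $h_b$, with constants independent of $b$.

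Given $f:\mathcal X\to[0,1]$, extend it by zero. Apply the proposition to $(t,y)\mapsto f(\beta(t)+b,y)$, with $\psi=\mathbf 1_{[0,1]}-\lambda\mathbf 1_{[0,1/\lambda]}$ and with $\theta/6$ in place of $\theta$. Put $\Delta=T_uf-P_uf$. Averaging over $b$ by Jensen's inequality gives
$$\mathbb E_u|\Delta|^q\le C\lambda^{-(d-2)+\theta/2}.$$
Let $H=(d-2-\theta)\log\lambda$. Splitting according to whether $\Delta\le1/(2H)$, and using $\Delta\le1$, we obtain
$$\mathbb E_ue^{H\Delta_+}\le e^{1/2}+e^H(2H)^q\,\mathbb E_u|\Delta|^q\le e^{1/2}+C(\log\lambda)^q\lambda^{-\theta/2}.$$
For large $\lambda$ this is at most $2$, uniformly in $f$. $\square$
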